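\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal M}
\newcommand{\dv}{\operatorname{div}}

\title{Entrainment of large partially forced Kuramoto networks:\\ the $1/f$ law on expanders and its breakdown on lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we ask whether the critical force $F_{crit}\propto 1/f$, proposed for Kuramoto networks in which a fraction $f$ of the nodes receives a periodic stimulus, survives when the network is large. All trajectories start synchronized and in phase with the stimulus. For networks whose nontrivial random-walk eigenvalues have modulus at most $1/12$, we prove that it does at strong coupling $\lambda$: above the critical force, all but a fraction $O(\lambda^{-2})$ of the nodes, weighted by degree, stay entrained forever. This holds uniformly in the size, for any forced set and any frequencies of bounded variance.

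For $N$ identical oscillators on a periodic lattice of any dimension $d$ and side at least $\lambda$, we prove that the law can fail completely. For any fixed force and strong enough coupling, a single unforced ball, whose size does not depend on $N$, prevents the entrainment of every node and makes the order parameter small. When nodes are forced at random with probability $0<f<1$, the outcome depends on $R=(\log N)^{1/d}/\sqrt\lambda$. With high probability, the law holds for small $R$, while for $R$ between a large constant and $\lambda^{1/500}$ the stimulus shifts the frequency of the network only by an amount of order $R^{-4/5}$. In larger lattices the same estimate holds at finite times $t$, with $t$ in place of $N$ and $R$ in the same range.
\end{abstract}

\section{Introduction}

Many biological rhythms are set by signals that reach only part of a tissue. Light acts directly on a minority of the cells of the circadian clock, and a sensory input enters a nervous system through a few groups of neurons. Whether the remaining cells follow the signal is decided by their connections. The simplest description of this process is the Kuramoto model \cite{Kur} with a periodic drive, whose fully connected and fully forced version is known in detail \cite{Sak,CS}.

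Moreira and de Aguiar \cite{MA1,thesis} applied the drive to a set $C$ containing a fraction $f$ of the nodes. From an exact sum rule and from simulations they proposed that the network follows the stimulus above the critical force
\begin{equation}
F_{crit}=\frac{\sigma}{f}\,\frac{\langle k\rangle}{\langle k\rangle_C},
\label{law}
\end{equation}
where $\sigma$ is the detuning and $\langle k\rangle$, $\langle k\rangle_C$ are the mean degrees of the network and of $C$. They found this value to be independent of the internal coupling $\lambda$, provided $f$ exceeds a critical fraction of order $\sigma/\lambda$. In the neural network of \textit{C. elegans}, global entrainment was much harder to obtain, and they interpreted this as a protection against seizures due to the modules \cite{MA2,thesis}.

The $1/f$ law was recovered with a collective coordinate approximation \cite{Saa}, and nonuniform forcing was further explored in \cite{Yoon}. The sum rule, however, gives only a necessary condition. Rigorous results in which a cluster stays locked while other oscillators drift are available for all-to-all coupling \cite{DSA,BW}, and expanders are known to synchronize identical unforced oscillators \cite{Exp}. These results do not say when (\ref{law}) is sufficient in a large sparse network.

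There are also reasons for doubt. A locked phase medium is excitable and can carry trains of waves \cite{ER}. Hemming and Kapral \cite{HK} observed numerically that, in a randomly forced Ginzburg--Landau equation, local fluctuations of the forcing nucleate target patterns. Rare regions are also known to obstruct complete locking in disordered lattices \cite{SM,Cop}. The idea that a weakly forced region can act as a pacemaker comes from these works, of which \cite{HK} is the closest to ours.

Here we show that the validity of (\ref{law}) depends on the geometry of the network. On strong expanders the law holds at large coupling, at every size and for all times (Theorem \ref{t1}). On lattices of identical oscillators, one bounded unforced region can free \emph{all} the nodes from the stimulus, although there is no weak link and $fF$ may be far above $\sigma$ (Theorem \ref{t2}). A random forced set contains such regions when $\log N\gg\lambda^{d/2}$. In an explicit range of sizes and times, (\ref{law}) is then replaced by a response of order $(\lambda^{d/2}/\log N)^{4/(5d)}$ (Theorem \ref{t3}). To our knowledge this exponent, for which we prove matching upper and lower bounds, is new, as is the proof that the waves never break.

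\textbf{Outline.} In section \ref{s2} we describe the model. In section \ref{s3} we obtain the critical force and the critical fraction of a well connected module. Section \ref{s4} treats lattices with an unforced region and section \ref{s5} treats random forced sets. We discuss the results and their limits in section \ref{s6}.

\section{The Forced Kuramoto Model on Networks}
\label{s2}

Let $A_{ij}=A_{ji}\ge0$ be the adjacency matrix of a finite network, with degrees $k_i=\sum_jA_{ij}>0$. Let $a_i=1$ if $i\in C$ and $a_i=0$ otherwise. The phases obey
\[
\dot\theta_i=\omega_i+Fa_i\sin(\sigma t-\theta_i)+\frac{\lambda}{k_i}\sum_jA_{ij}\sin(\theta_j-\theta_i).
\]
We always take $\theta_i(0)=0$ and follow the phases on the real line. The lags $u_i=\sigma t-\theta_i$ satisfy
\begin{equation}
\dot u_i=\sigma-\omega_i-Fa_i\sin u_i+\frac{\lambda}{k_i}\sum_jA_{ij}\sin(u_j-u_i),\qquad u_i(0)=0.
\label{model}
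\end{equation}
A node is \emph{entrained} if its lag is bounded for $t\ge0$. The order parameter is $r=|N^{-1}\sum_je^{i\theta_j}|$.

\section{Critical force and critical fraction in a well connected module}
\label{s3}

Let $\M$ be a set of nodes, possibly the whole network. We give $i\in\M$ the weight $p_i=k_i/\sum_{j\in\M}k_j$ and write $\langle x\rangle=\sum_{i\in\M}p_ix_i$ and $\|x\|_2^2=\langle x^2\rangle$. Let $\mu_i=\sum_{j\notin\M}A_{ij}/k_i$ be the fraction of the links of $i$ that leave the module, and define
\[
f_\M=\langle a\rangle,\qquad \mu=\langle\mu_i\rangle,\qquad s=|\sigma-\langle\omega\rangle|,\qquad D=\|\omega-\langle\omega\rangle\|_2 .
\]
For the whole network, $\mu=0$ and $f_\M=f\langle k\rangle_C/\langle k\rangle$, with the ordinary mean degrees of (\ref{law}).

The matrix $P_{ij}=A_{ij}/k_i+\mu_i\delta_{ij}$ on $\M$ is stochastic and reversible with respect to $p$. We call $\M$ \emph{well connected} if $\|Px\|_2\le\|x\|_2/12$ whenever $\langle x\rangle=0$. Examples are large complete graphs and, with high probability, random regular graphs of any fixed degree $k\ge600$. For the latter, the nontrivial adjacency eigenvalues have modulus at most $2\sqrt{k-1}+o(1)$ \cite{Fri}.

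\begin{theorem}
\label{t1}
There is an absolute constant $K_1$ with the following property. Let $\M$ be well connected, let $F_0>0$, and put $\epsilon=\mu+(D^2+f_\M F_0^2)/\lambda^2$. If
\begin{equation}
f_\M F_0>s+K_1\lambda\epsilon ,
\label{suff}
\end{equation}
then there is a set $S\subset\M$ of weight at least $1-K_1\epsilon$ such that $|u_i(t)|<2$ for all $i\in S$, $t\ge0$ and $F\ge F_0$.

Conversely, for any $\M$, if the entrained nodes have weight at least $1-\gamma$, then
\begin{equation}
f_\M F\ge(1-\gamma)s-D\sqrt\gamma-\lambda(\mu+\gamma),\qquad
\lambda(f_\M+\gamma+\mu)\ge(1-f_\M-\gamma)s-D\sqrt{f_\M+\gamma}.
\label{nec}
\end{equation}
\end{theorem}

\textbf{Critical force.} Take $\mu=0$ and let $\lambda\to\infty$ with $F,f_\M,s,D$ fixed. All but a weight $O(\lambda^{-2})$ of the nodes is entrained if $F>s/f_\M$, and this is impossible if $F<s/f_\M$. This is (\ref{law}), uniformly in the size. The same threshold holds for a module with $\mu=O(\lambda^{-2})$, whatever the rest of the network does.

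\textbf{The critical fraction.} Let $\mu=0$, $s>0$, and let $\lambda$ be large in terms of $s$ and $D$. If $f_\M\ge32K_1s/\lambda$, the choice $F_0=2s/f_\M$ entrains all but a weight $s/(4\lambda)$. If $f_\M\le s/(2\lambda)$, the second inequality in (\ref{nec}) shows that no force achieves this.

\begin{proof}
The converse is the sum rule of \cite{MA1} applied to two sets. Multiply (\ref{model}) by $p_i$, sum over the entrained nodes of $\M$ and average in time. Internal links cancel, and the links leaving the set have weight at most $\mu+\gamma$. The Cauchy--Schwarz inequality bounds the contribution of $\omega-\langle\omega\rangle$ by $D\sqrt\gamma$. This gives the first inequality. Summing only over the entrained unforced nodes gives the second.

For the direct part we construct two barriers. By the symmetry $u\to-u$ we may assume $\sigma-\langle\omega\rangle=s$. If $K_1\ge3$, then (\ref{suff}) implies $F_0\le\lambda/3$. Define
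\[
g_i^+=\frac{\sigma-\omega_i-F_0a_i}{\lambda}+\mu_i,\qquad g_i^-=\frac{\omega_i-\sigma-F_0a_i/5}{\lambda}+\mu_i ,
\]
so that $\|g^\pm-\langle g^\pm\rangle\|_2\le\sqrt{3\epsilon}$. For a pair of vectors $w=(w^+,w^-)$, let $|w_i|=\max(|w_i^+|,|w_i^-|)$, and let $\|w\|_2$ be the norm of this vector. Let $\tau$ denote truncation to $[-\frac14,\frac14]$, and set
\[
\chi_i=\min(|w_i|^2,\tfrac1{16}),\qquad \Phi_i^\pm=\tau(w_i^\pm)+24\chi_i,\qquad \Psi^\pm=g^\pm+\chi/3+P\Phi^\pm .
\]
Since $\chi_i\le|w_i|/4$ and $|\Phi_i^\pm|\le7|w_i|$, we have
\[
\|\Psi^\pm-\langle\Psi^\pm\rangle\|_2\le\sqrt{3\epsilon}+\tfrac23\|w\|_2 .
\]
Because $2\sqrt2/3<1$, Brouwer's theorem gives a solution of $w^\pm=\Psi^\pm-\langle\Psi^\pm\rangle$ with $\|w\|_2^2\le K\epsilon$, where $K$ is absolute. Using $\langle w^\pm\rangle=0$ and $|\tau(x)-x|\le x^2$, we obtain from (\ref{suff})
\[
\langle\Psi^\pm\rangle\le\langle g^\pm\rangle+26\|w\|_2^2\le(-K_1/5+1+26K)\epsilon<0
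\]
for large $K_1$. The set $S=\{i:|w_i|<\frac14\}$ has weight at least $1-16K\epsilon$.

We claim that $-\frac12-w_i^-<u_i<\frac\pi2+w_i^+$ for all $i\in S$ and all times. This holds at $t=0$. Suppose that the first equality is $u_i=\frac\pi2+w_i^+$. For $j\in S$ put $y=w_j^+-w_i^+$. Then $|y|<\frac12$ and $-\pi-y\le-\frac\pi2-1\le u_j-u_i\le y$. Therefore
\[
\sin(u_j-u_i)\le\sin y\le y+\frac{\chi_i+\chi_j}{6}\le\Phi_j^+-w_i^++\frac{\chi_i}{6}.
\]
The last expression also bounds $\sin(u_j-u_i)$ for $j\in\M\setminus S$, because there $\Phi_j^+\ge\frac54$. The force satisfies $-Fa_i\sin u_i\le-F_0a_i+\lambda\chi_i/6$, and the links leaving $\M$ contribute at most $\lambda\mu_i$. Thus
\[
\dot u_i/\lambda\le\Psi_i^+-w_i^+=\langle\Psi^+\rangle<0,
\]
which is impossible at a first contact. At the lower barrier $\sin u_i\le-\frac15$, and the same calculation gives $-\dot u_i/\lambda\le\langle\Psi^-\rangle<0$.
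\end{proof}

\section{Stimulating a lattice: the role of an unforced region}
\label{s4}

We now consider the nearest neighbor lattice $(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ and $n\ge\lambda$. The oscillators are identical, $\omega_i=0$, and $\sigma>0$. Without the force they would stay synchronized, and (\ref{law}) predicts entrainment for $fF>\sigma$.

The natural unit of length is the distance over which phases diffuse in unit time. We therefore put $h=(2d/\lambda)^{1/2}$ and regard $u$ and $a$ as periodic functions on $h\mathbb Z^d$. Equation (\ref{model}) becomes
\begin{equation}
u_t=\sigma-Fa\sin u+h^{-2}\sum_{y\sim x}\sin(u(y)-u(x)).
\label{lat}
\end{equation}
A cube of side $L$ is a block of $(L/h)^d$ sites, with sides rounded to multiples of $h$. Let $B$ be the operator that averages over the sites with $|y-x|_\infty\le\sqrt h$. We use two properties of the forced set.
\begin{itemize}
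\item $C$ is \emph{$R$-uniform with density $f$} if the mean of $|Ba-f|$ over every cube of side $L\in[R,h^{-1/2}]$ is at most $(R/L)^{1/2}+h^{1/8}$.
\item $C$ has a \emph{gap of radius $\rho$ at $x_0$} if $|B(a-a_0)|\le h^{1/8}$ for $|x-x_0|\le h^{-1/2}$, where $a_0=f\,\mathbf 1_{\{|x-x_0|>\rho\}}$.
\end{itemize}

\begin{theorem}
\label{t2}
Fix $d\ge1$, $\sigma,F>0$ and $f,b\in(0,1]$. There are constants $c,K,R_0>0$ with the following property. Let $R_0\le R\le\lambda^{1/400}$ and $n\ge\lambda$, and let $C$ be $R$-uniform with density $f$ and have a gap of radius $bR$. Then neighboring phases never differ by more than $hR^5$, all nodes have the same mean frequency $\Omega=\lim_{t\to\infty}\theta_i(t)/t$, and
\[
cR^{-4/5}\le\Omega\le KR^{-4/5}<\sigma,\qquad \limsup_{T\to\infty}\frac1T\int_0^Tr^2\,dt\le KR^{-4/5}.
\]
In particular, no node is entrained.
\end{theorem}

\textbf{An example.} Force every node outside one ball of radius $R/3$. The hypotheses hold with $f=1$ and $b=1/3$. For fixed $R$ and $\lambda$, the ball has a fixed number of nodes, and the conclusion holds for all $n\ge\lambda$. The forced fraction thus tends to one while the lattice runs close to its natural frequency.

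The exponent has a heuristic explanation, which guides the proof. Inside the gap the lag is a paraboloid, whose slope at the rim is $q\sim\Omega R$. Outside, a wave of large wave number $q$ nearly averages out the force and is slowed only by $\Omega\sim q^{-4}$. These two relations give $\Omega\sim R^{-4/5}$.

\subsection{Basic estimates}

From now on $c$ and $K$ are positive constants that depend only on $d,\sigma,F,f,b$, and $R_0$ is taken as large as needed. We write
\[
\beta=R^{-4/5},\qquad G=R^5,\qquad\text{and note that}\quad h\le KR^{-200}.
\]
Let $\nabla_j$ and $\nabla_j^-$ be the forward and backward difference quotients, $\dv Y=\sum_j\nabla_j^-Y_j$, and $\Delta=\dv\nabla$. The norm $\|\cdot\|$ is the supremum norm. A smooth kernel of range $L$ is a fixed smooth nonnegative bump, dilated to radius $L$ and normalized to have sum one.

The heat kernel is a product of one-dimensional unimodal kernels of height at most $Kh/\sqrt s$. With the semigroup property, this gives
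\begin{equation}
\|\nabla^ke^{s\Delta}g\|\le Ks^{-k/2}\|g\|,\qquad k\le3 .
\label{heat}
\end{equation}
If $J$ is a probability kernel of range $L$, telescoping along lattice paths gives
\begin{equation}
g-J*g=\dv Y,\qquad\|Y\|\le KL\|g\| .
\label{tel}
\end{equation}
If $\|g\|\le1$ and $\|\nabla u\|\le G$, moving $B$ from $g$ to the other factor gives, for any summable weight $\psi$,
\begin{equation}
\Big|\sum\psi\,g\,e^{iu}\Big|\le\sum|\psi|\,|Bg|+K\sqrt h\sum\big(G|\psi|+|\nabla\psi|\big).
\label{weak}
\end{equation}

Let $t_*\in(0,\infty]$ be the first time at which $\|\nabla u\|=G$. Up to this time,
\begin{equation}
u_t=\Delta u+\sigma-Fa\sin u+\mathcal E,\qquad|\mathcal E|\le KhG^3\le R^{-100}.
\label{pde}
\end{equation}
Two solutions of (\ref{lat}) whose neighboring phases differ by at most $\pi/2$ stay ordered if they start ordered, since their difference solves a linear system with nonnegative off-diagonal coefficients. We call this \emph{monotonicity}. The same argument, together with $u_t(0)=\sigma$, shows that $u_t\ge0$ up to $t_*$.

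\subsection{The pull of the stimulus}

We first show that the stimulus always has some effect. The proof builds a rotating supersolution, using the fact that the forced nodes oscillate and so dissipate energy.

\begin{lemma}
\label{l1}
If $C$ is $R$-uniform with density $f$, there is $\delta=c\beta$ such that
\[
u(x,t+s)-u(x,t)\le(\sigma-\delta)s+KR^2\qquad(t,s\ge0,\ t+s\le t_*).
\]
\end{lemma}

\begin{proof}
\textbf{Construction.} Let $\eta$ and $J$ be smooth kernels of ranges $1$ and $3$, with $J\ge ch^d$ on $|x|\le2$, and put $\alpha=\eta*a$. By uniformity, $Ba$ has mean at least $3f/4$ on cubes whose side is a suitable constant times $R$. By (\ref{heat}) and (\ref{tel}), we can then choose $L=K_0R$, with $K_0$ constant, so that $e^{L^2\Delta}\alpha\ge f/2$.

Let $0<\delta\le\sigma/2$ and $0<\kappa\le\beta$. These will be fixed below, and the constants do not depend on them. Put $\nu=\sigma-\delta$, and denote by a bar the average over a time period $2\pi/\nu$. Given a continuous periodic function $g(x,t)$ with $|g|\le F$, let $v$ be the unique periodic solution of
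\[
v_t-\Delta v=g-\bar g,\qquad\bar v=0,
\]
which exists because $im\nu-\Delta$ is invertible for integers $m\ne0$. Define
\[
H=\overline{v_t^2}/\nu,\qquad Y=\bar g+J*H,\qquad W=\int_0^{L^2}e^{s\Delta}(Y-\kappa\alpha^2)\,ds,\qquad U=\nu t+W+v .
\]
The lattice is finite, so $g\mapsto-Fa\sin U$ is a continuous compact map of the ball $\|g\|\le F$ into itself. By Schauder's theorem we may assume $g=-Fa\sin U$.

\textbf{Upper bounds.} We have $\nabla v(t)=\int_0^\infty\nabla e^{s\Delta}(g-\bar g)(t-s)\,ds$. For $s>1$ we integrate by parts, using a bounded antiderivative of $g-\bar g$. Then (\ref{heat}) gives $\|\nabla v\|\le K$.

Since $gU_t=\partial_t(Fa\cos U)$, we have $\overline{g(\nu+v_t)}=0$. Put $I_j=\overline{v_t\nabla_jv}$. The average $\overline{v_t(x)v(y)}$ is antisymmetric in $x$ and $y$, so $\overline{v_t\Delta v}=\dv I$. Multiplying the equation for $v$ by $v_t$ now gives
\begin{equation}
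\bar g+H=\nu^{-1}\dv I,\qquad|I|\le K\sqrt H .
\label{energy}
\end{equation}
By the Cauchy--Schwarz inequality and a covering by balls of radius $2$, both $J*I$ and $\dv(J*I)$ are bounded by $K\|J*H\|^{1/2}$. Convolving (\ref{energy}) with $J$ gives $\|J*H\|\le F+K\|J*H\|^{1/2}$, and hence $\|J*H\|\le K$.

It follows that $Y=(\bar g-J*\bar g)+\nu^{-1}\dv(J*I)$ is bounded and is the divergence of a bounded field. Therefore $\|\nabla e^{s\Delta}Y\|\le K\min(s^{-1/2},s^{-1})$, and
\[
\|e^{L^2\Delta}Y\|\le\frac KR,\quad\|W\|\le KR^2,\quad\|\Delta W\|\le K,\quad\|\nabla W\|\le K(\log R+\kappa R)\le KR^{1/5}.
\]
Also $|v|\le K\sqrt H$ at each site, because $\bar v=0$. Every site is within distance $2$ of one where $H\le K$, so $\|v\|\le K$.

\textbf{Lower bound on the dissipation.} The first harmonic $v_1=\overline{ve^{-i\nu t}}$ satisfies $|v_1|\le K\sqrt H$ and
\[
(i\nu-\Delta)v_1=\overline{ge^{-i\nu t}}=\tfrac i2Fa\,e^{iW}+O(\sqrt H).
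\]
Multiply by $\psi=\eta(x-\cdot)e^{-iW}$ and sum by parts. The bounds on $W$ give $|\psi|+|\Delta\psi|\le KR^{2/5}J(x-\cdot)$. Thus $\alpha\le KR^{2/5}(J*H)^{1/2}$, that is, $J*H\ge c_1\beta\alpha^2$.

We now fix $\kappa=\min(c_1,1)\beta$ and $\delta=\kappa f^2/12$. Using $\Delta W=(e^{L^2\Delta}-1)(Y-\kappa\alpha^2)$ and Jensen's inequality,
\begin{align*}
U_t-\Delta U-\sigma+Fa\sin U&=-\delta-\bar g-\Delta W\\
&=-\delta+(J*H-\kappa\alpha^2)+\kappa e^{L^2\Delta}\alpha^2-e^{L^2\Delta}Y\\
&\ge-\delta+\kappa f^2/4-K/R\ \ge\ \delta .
\end{align*}

\textbf{Comparison.} Since $\delta>|\mathcal E|$, the solution of (\ref{pde}) cannot touch $U+2\pi m$ from below for any integer $m$. Choosing $m=O(R^2)$ gives $u(x,s)\le\nu s+KR^2$ for $s\le t_*$. Finally, apply monotonicity to the solutions $t\mapsto u(t+s)$ and $t\mapsto u(t)+2\pi m'$, where $m'$ is the least integer with $2\pi m'\ge\max_xu(x,s)$.
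\end{proof}

\subsection{Absence of phase slips}

Where the wave is steep, the force averages out, and Lemma \ref{l1} can hold only if the profile is curved. The classical argument of Bernstein and Bochner excludes such curvature at a maximum of the gradient.

\begin{lemma}
\label{l2}
If $C$ is $R$-uniform with density $f$, then $t_*=\infty$.
\end{lemma}

\begin{proof}
Suppose that $t_*<\infty$, and extend $u$ by zero to negative times. Then $u_t-\Delta u$ is bounded by $K$ for $t\le t_*$. Duhamel's formula and (\ref{heat}) give $\|\nabla u(t)\|\le K\sqrt t$ for $t\ge0$, and
\begin{equation}
|\nabla u(x,t)-\nabla u(y,t')|\le K\sqrt{G\ell}\qquad\text{if}\quad|x-y|+|t-t'|^{1/2}\le\ell\le G .
\label{holder}
\end{equation}
To see (\ref{holder}), start the formula at time $\min(t,t')-s$, with $s=G\ell$. The source contributes $O(\sqrt s)$, and the free evolution of the gradient varies by $O(G\ell/\sqrt s+G\ell^2/s)$.

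Let $L=\vartheta G$, where $\vartheta$ is a small constant, and let $\psi$ be a smooth kernel of range $L$. Define
\[
[g](t)=L^{-2}\int_{t-L^2}^t\psi*g(s)\,ds,\qquad w=[u].
\]
By (\ref{holder}), for small $\vartheta$ we have $|\nabla u-\nabla w(x,t)|\le G/(4\sqrt d)$ throughout the window $\{|y-x|\le2L\}\times[t-L^2,t]$. Let $(x_1,t_1)$ maximize $|\nabla w|$ over $t\le t_*$. The maximum lies between $3G/4$ and $G$. Hence there is a direction $j$ such that $|\nabla_ju|\ge G/(2\sqrt d)$ in the whole window of $(x_1,t_1)$. Also $t_1\ge cG^2>2L^2$, so near $t_1$
\[
w_t-\Delta w=\sigma+\Gamma,\qquad\Gamma=[-Fa\sin u+\mathcal E].
\]

We claim that
\begin{equation}
|\Gamma|+L|\nabla\Gamma|\le KR^{-2}\qquad\text{at }(x_1,t_1).
\label{gamma}
\end{equation}
Take a segment of $\lceil1/h\rceil$ sites in direction $j$ inside the window, and let $\xi$ be the value of $\nabla_ju$ at its first site. The sum of $e^{iu}(e^{ih\nabla_ju}-1)$ along the segment telescopes. By (\ref{holder}), this implies
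\[
|e^{ih\xi}-1|\,\Big|\sum e^{iu}\Big|\le K\sqrt G .
\]
Since $|e^{ih\xi}-1|\ge chG$, the mean of $e^{iu}$ on the segment is $O(G^{-1/2})$. Sums of $f\sin u$ against the weights $\psi$ and $L\nabla\psi$ are therefore $O(G^{-1/2}+L^{-1})$. By (\ref{weak}) and uniformity, the corresponding sums of $(a-f)\sin u$ are $O((R/L)^{1/2}+h^{1/8}+\sqrt h\,G)$. Together with the bound on $\mathcal E$, this proves (\ref{gamma}).

On the lattice, $\Delta(g^2)=2g\Delta g+\sum_k\big((\nabla_kg)^2+(\nabla_k^-g)^2\big)$. Applying this to the components of $\nabla w$, at the maximum we obtain
\[
0\le(\partial_t-\Delta)|\nabla w|^2\le2\nabla w\cdot\nabla\Gamma-\sum_k(\nabla_k^-\nabla_kw)^2\le KR^{-2}-\frac{(\Delta w)^2}{d}.
\]
On the other hand, Lemma \ref{l1} gives $w_t\le\sigma-\delta+KR^2/L^2$, so that $-\Delta w=\sigma+\Gamma-w_t\ge\delta/2$. Thus $cR^{-8/5}\le KR^{-2}$, which is false for large $R$.
\end{proof}

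\subsection{Waves emitted by the gap}

\begin{lemma}
\label{l3}
Under the hypotheses of Theorem \ref{t2}, the center $x_0$ of the gap satisfies
\[
u(x_0,t)\ge(\sigma-K\beta)(t-R^{12})\qquad(t\ge0).
\]
\end{lemma}

\begin{proof}
Take $x_0=0$, and write $\varrho=|x|$ and $\mathcal LU=U_t-\Delta U-\sigma+Fa_0\sin U$.

\textbf{A target wave.} We first work in $\mathbb R^d$, with the usual Laplacian. Let $\zeta(\varrho)\in[0,1]$ be the square of a smooth bump, equal to $1$ on $[bR,bR+1]$ and zero outside $[bR-1,bR+2]$. Let $\chi(\varrho)\in[0,1]$ be a smooth step, equal to $0$ for $\varrho\le bR$ and to $1$ for $\varrho\ge bR+1$. Both are translates of fixed functions.

Let $W$ now be the radial solution of $\Delta W=-\beta+(2F+1)\zeta$ with $W(0)=0$, and put $q=-W'$. Then $q=\beta\varrho/d$ for $\varrho\le bR-1$, and $0\le\beta\varrho/d-q\le K$ everywhere. It follows that
\[
q\ge\frac{\beta\varrho}{2d},\qquad W\le-\frac{\beta\varrho^2}{4d},\qquad|q'|\le K(\beta+\zeta),\qquad|q''|\le K(\beta+\sqrt\zeta).
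\]
In particular, $q^{-4}\le K\beta$ for $\varrho\ge bR$. For $0<\nu\le\sigma$, put $\Theta=\nu t+W$ and
\begin{gather*}
U=\Theta+\chi\big(q^{-2}V_1(\Theta)+q^{-4}V_2(\Theta)\big),\\
V_1=-fF\sin\Theta,\qquad V_2=\nu fF\cos\Theta+\tfrac18f^2F^2\sin2\Theta .
\end{gather*}
These functions solve $V_1''=fF\sin\Theta$ and $V_2''=\nu V_1'+fFV_1\cos\Theta$, which cancels the terms of orders $1$ and $q^{-2}$. Hence for $\varrho\ge bR+1$,
\[
\mathcal LU=\nu-\sigma+\beta-(2F+1)\zeta+O\big(q^{-4}+(\beta+\zeta)q^{-2}+(\beta+\sqrt\zeta)q^{-3}\big)\le\nu-\sigma+K\beta,
\]
where we used $\sqrt\zeta\,q^{-3}\le\zeta q^{-2}+q^{-4}$. For $bR<\varrho<bR+1$ we have $\zeta=1$, and
\[
\mathcal LU=\nu-\sigma+\beta-(2F+1)-\chi V_1''+fF\sin U+O(1/q)\le\nu-\sigma+\beta .
\]
For $\varrho\le bR$ we have $U=\Theta$ and $a_0=0$, and the same bound holds.

On $\varrho\le2R^7$, replacing the usual Laplacian by the lattice one changes $\mathcal LU$ by $O(h^2R^{28})$. We can therefore choose $\nu=\sigma-K\beta$ so that $\mathcal LU\le-\beta$ at all sites with $\varrho\le R^7$.

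\textbf{Comparison.} Fix $t_0\ge0$ and $T=R^{12}$. Let $\varphi\in[0,1]$ be a $1$-Lipschitz cutoff, equal to $1$ on $\varrho\le R^7$ and to $0$ on $\varrho\ge2R^7$. On $h\mathbb Z^d$ define
\[
\xi(t)=F\int_{t_0}^te^{(t-s)\Delta}\big(\varphi\,(a-a_0)\sin u(s)\big)\,ds .
\]
By Lemma \ref{l2}, (\ref{heat}), (\ref{weak}) and the definition of a gap,
\[
|\xi|\le K\big(h^{1/8}T+\sqrt h\,(GT+\sqrt T)\big)\le KR^{-13}\qquad(t_0\le t\le t_0+T).
\]
Hence $\mathcal L(u+\xi)=O(R^{-13})$ on $\varrho\le R^7$.

Since $u_t\ge0$, we have $u(x,t)\ge u(0,t_0)-\sqrt d\,G\varrho$ for $t\ge t_0$. Choose an integer $m$ with $2\pi m$ within $2\pi$ of $u(0,t_0)-K'G^2/\beta$. Then
\[
u+\xi-U(x,t-t_0)-2\pi m\ge\frac{K'G^2}{\beta}-10-\sqrt d\,G\varrho+\frac{\beta\varrho^2}{4d}-\sigma(t-t_0).
\]
For a large constant $K'$ the right side is positive at $t=t_0$. It is also positive for $\varrho\ge R^7$ and $t\le t_0+T$, because $\beta R^{14}\gg R^{12}$. A first contact at a site with $\varrho<R^7$ would contradict $\mathcal L(u+\xi)>\mathcal LU$. So the left side stays positive, and at the origin
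\[
u(0,t_0+T)\ge u(0,t_0)+\nu T-KG^2/\beta\ge u(0,t_0)+(\sigma-K\beta)T .
\]
We iterate from $t_0=0$ and use $u_t\ge0$ between the steps.
\end{proof}

\subsection{Frequency and order parameter}

\begin{proof}[Proof of Theorem \ref{t2}]
By Lemma \ref{l2}, neighboring phases differ by at most $hG$ at all times. By monotonicity, $2\pi+\max_xu(x,t)$ is subadditive in $t$. Hence $u(x,t)/t$ converges to a limit $\sigma-\Omega$ that does not depend on $x$. Lemmas \ref{l1} and \ref{l3} give $c\beta\le\Omega\le K\beta$.

For the order parameter, let $\langle\cdot\rangle$ denote the mean over the lattice. Apart from the constant $\sigma$, the right side of (\ref{lat}) is the gradient of a bounded function. Therefore $\int_0^T\langle u_t^2\rangle\,dt-\sigma\langle u(T)\rangle$ is bounded in $T$, and $\Lambda^2=\langle(\sigma-u_t)^2\rangle$ has time average $\sigma\Omega$.

Put $Z=\langle ae^{iu}\rangle=Z_1+iZ_2$. Summing (\ref{lat}) gives $F|Z_2|\le\Lambda$, and differentiating gives $|\dot Z-i\sigma Z|\le\Lambda$. Consequently
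\[
\sigma|Z|^2\le\frac{d}{dt}(Z_1Z_2)+2\sigma Z_2^2+|Z|\Lambda .
\]
The upper time average of $|Z|^2$ is thus at most $K\Omega$. Finally, (\ref{weak}) and uniformity, averaged over all translates of a cube of side $G$, give $|Z-f\langle e^{iu}\rangle|\le KR^{-2}$. Since $r=|\langle e^{iu}\rangle|$, the result follows.
\end{proof}

\section{Stimulating random nodes: the role of size}
\label{s5}

We keep the lattice of section \ref{s4}, with identical oscillators and $n\ge\lambda$, and force each node independently with probability $f$. The largest relevant gap now depends on the size of the lattice and on the time of observation. Its scale is
\[
R(N,t)=\lambda^{-1/2}\big(\log\min(N,t)\big)^{1/d},\qquad1<t\le\infty .
\]
Below, \emph{with high probability} means with probability tending to one as $\lambda\to\infty$, uniformly in the allowed $N$ and $t$.

\begin{theorem}
\label{t3}
Fix $d\ge1$, $\sigma,F>0$ and $0<f<1$. There are constants $c,K,R_1>0$ such that the following hold.

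\emph{(a)} If $fF>\sigma$ and $R(N,\infty)\le c$, then with high probability every lag converges to a constant. If $fF<\sigma$, then with high probability some node is not entrained.

\emph{(b)} If $R=R(N,t)$ satisfies $R_1\le R\le\lambda^{1/500}$, then for each node $i$, with high probability,
\[
cR^{-4/5}\le\frac{\theta_i(t)}{t}\le KR^{-4/5}.
\]
For $t=\infty$ the quotient stands for the mean frequency. In this case, with high probability, all nodes share this frequency, none is entrained, and the upper time average of $r^2$ is at most $KR^{-4/5}$.
\end{theorem}

\begin{proof}
(a) The second assertion follows from (\ref{nec}) with $\gamma=0$ and the law of large numbers. For the first, fix $s$ so small that $Fs<1$ and $F^3s^2<fF-\sigma$. The heat kernel at time $s$ has height at most $Kh^d$. By Hoeffding's inequality and a union bound, if $c$ is small then with high probability $Fe^{s\Delta}a\ge fF-(fF-\sigma)/4$ at every site. Put
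\[
U=\frac\pi2-F\int_0^se^{\tau\Delta}a\,d\tau .
\]
This function takes values in $(0,\pi/2]$ and has bounded gradient. The right side of (\ref{lat}), evaluated at $U$, is at most
\[
\sigma-Fe^{s\Delta}a+F^3s^2/2+O(h)<0 .
\]
The system is monotone in $[0,\pi/2]^N$. Hence $u$ increases from zero, stays below $U$, and converges.

(b) Put $X=\min(N,t)$, so that $\log X=(R\sqrt\lambda)^d\ge\sqrt\lambda$.

\textbf{Reduction to $n\le t^2$.} If $n>t^2$, replace the lattice by the periodic lattice made from the block of side $\lfloor t^2\rfloor$ centered at $i$. The two systems agree within graph distance $m=\lfloor t^2/3\rfloor$ of $i$. Iterating the integral equation $m$ times, the two values of $u_i(t)$ differ by at most $K\lambda t\,(K\lambda t)^m/m!\le1$. This does not affect the claim, and $X$ is unchanged. We may thus assume $n\le t^2$, and so $\log N\le2d\log X$.

\textbf{Uniformity.} Let $R'=K_2R$, with $K_2$ a large constant. For large $\lambda$ we have $R'\le\lambda^{1/400}$. Consider a cube of side $L\in[R',h^{-1/2}]$, with $M=(L/h)^d$ sites. The mean of $|Ba-f|$ over it has expectation at most $h^{1/4}$, since $B$ averages at least $h^{-1/2}$ independent variables. This mean depends on at most $2^dM$ variables, each of which changes it by at most $1/M$. By the bounded differences inequality \cite{McD}, it exceeds its expectation by $(R'/L)^{1/2}$ with probability at most
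\[
\exp\big(-2^{1-d}MR'/L\big)\le\exp\big(-2^{1-d}(R'/h)^d\big)\le N^{-3}.
\]
There are at most $N^2$ cubes. So $C$ is $R'$-uniform with high probability.

\textbf{Existence of a gap.} The ball of radius $bR'$ around a given site is entirely unforced with probability at least $(1-f)^{(3bR'/h)^d}$. For a small constant $b$ this is at least $X^{-1/4}$. Conditionally on this event, Hoeffding's inequality bounds the probability of $|B(a-a_0)|>h^{1/8}$ at any one site by $2\exp(-2h^{-1/4})$. Each site is therefore the center of a gap with probability at least $X^{-1/4}/2$.

This event involves only nodes within graph distance $K\lambda^{3/4}$. The block of side $\min(n,\sqrt t)$ around $i$ contains at least $X^{1/3}$ sites for which the events are independent. With high probability it contains the center $x_0$ of a gap.

\textbf{Conclusion.} Choose $R_1\ge R_0$. For $t=\infty$ we apply Theorem \ref{t2} with $R'$. For finite $t$, Lemma \ref{l2} gives $|u_i(t)-u(x_0,t)|\le Kh(R')^5\sqrt t\le K\sqrt t$. Lemmas \ref{l1} and \ref{l3} then give
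\[
(\sigma-KR^{-4/5})t-KR^{12}-K\sqrt t\le u_i(t)\le(\sigma-cR^{-4/5})t+KR^2 .
\]
Since $t\ge e^{\sqrt\lambda}$, the additive terms are negligible, and $\theta_i=\sigma t-u_i$ satisfies the claim.
\end{proof}

\section{Conclusions and perspectives}
\label{s6}

In this work we studied when the average strength of a partial stimulus determines the response of a large network. In a strong expander at large coupling it does. The nodes that escape from the drive cannot carry the others with them, and both the critical force and the order of the critical fraction proposed in \cite{MA1} are correct at every size.

On a lattice the response can be set by the least forced region. Waves leave this region, and the phase gradient they leave behind averages out the force everywhere else. This is a form of protection against global entrainment that needs no weak link between modules. It also makes the role of the coupling nonmonotonic. Take a large random lattice with $fF>\sigma$. For $\lambda<F-\sigma$ every forced node is entrained, since its lag cannot cross $\pm\pi/2$. By Theorem \ref{t3}, with high probability no node is entrained when $\lambda$ is a small constant times $(\log N)^{2/d}$, and all are entrained when this constant is large.

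Our results have limits. They concern the synchronized initial state, and we have not optimized the constants $1/12$, $1/400$ and $1/500$. The lattice theorems assume identical oscillators. Theorem \ref{t2} allows arbitrarily large $N$ and all times, but for random forced sets we do not control the limit in which both $N$ and $t$ tend to infinity at fixed $\lambda$. Arbitrarily large gaps then appear, neighboring oscillators can slip, and monotonicity is lost. It would be interesting to know whether the resulting defects can pin the waves and restore entrainment, and to locate the boundary between the two behaviors in small-world and hierarchical modular networks.

\end{document}
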